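# Smoothness estimation of very smooth Matérn random fields from exact data observed along a curve

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wen, Sun and Loh estimate the smoothness $\nu$ of a Gaussian random field from $n$ observations on a curve, with no known upper bound for $\nu$. This article determines how large $\nu$ can be relative to $n$. The field is a centered isotropic Matérn field on $\mathbb R^d$, observed without error, with variance and range in a compact set. For any $n$ sites, the minimax error is at least of order $\min(\nu,\nu^2n^{-5/2})$ once $\nu$ exceeds a constant multiple of $n$. The other results concern sites on a curve with spacings at least of order $1/n$. On an algebraic curve, a single estimator attains the bound. There the rate $n^{-1/2}$ is attainable exactly when $\nu=O(n)$, consistent estimation is possible exactly when $\nu=o(n^{5/4})$, and the covariance can be distinguished from the Gaussian one exactly when $\nu=o(n^{5/2})$. No other real analytic curve attains the order $\nu^2n^{-5/2}$ for $n\le\nu=o(n^{5/2})$. An arbitrarily small smooth perturbation of a curve can replace the exponent $5/2$ by $1/2+2/d$, up to an arbitrarily slowly growing factor. When the variance and range are known, no curve is worse.

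**MSC2020 subject classifications:** Primary 62M30; secondary 62C20.

**Keywords and phrases:** Algebraic curve, curved line transect sampling, fixed-domain asymptotics, Matérn covariance, minimax lower bound, smoothness estimation.

## 1. Introduction

Consider a centered Gaussian random field $X$ on $\mathbb R^d$ with the Matérn covariance function

$$K(x,y)=\frac{\sigma^2}{2^{\nu-1}\Gamma(\nu)}\Big(\frac{2\sqrt\nu\,\|x-y\|}{\rho}\Big)^{\nu}\mathcal K_\nu\Big(\frac{2\sqrt\nu\,\|x-y\|}{\rho}\Big).\tag{1}$$

This is the covariance of Paciorek and Schervish [14] with $\Sigma_x=\rho^2I$. Its limit as $\nu\to\infty$ is the Gaussian covariance $\sigma^2\exp(-\|x-y\|^2/\rho^2)$, which we label $\nu=\infty$; cf. Stein [18]. Throughout, $\sigma,\rho\in[1/\Lambda,\Lambda]$ and $\nu\in[\nu_0,\infty]$ for fixed constants $\Lambda>1$ and $\nu_0>0$. The data are the exact values of $X$ at a set $S_n$ of $n$ distinct sites.

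Wen, Sun and Loh [19] estimate $\nu$ from sites on a curve, in a nonstationary class that contains (1) for finite $\nu$. Their rates are $n^{-1/3}$, $n^{-1/3}\log^{2/3}(n)$ and $n^{-1/2}$ for stratified, random and deterministic designs respectively. Their estimators need no upper bound for $\nu$, and their rates are the same on every sufficiently smooth curve. However, the rates hold for each fixed $\nu$ separately.

This article asks how far such results can be made uniform in $\nu$. To measure the difficulty at smoothness $\nu$, let

$$\mathcal R_n(\nu)=\inf_{\tilde\nu}\ \sup_{\nu\le\nu'\le2\nu}\mathbb E_{\nu'}|\tilde\nu-\nu'|,$$

where $\sigma,\rho$ are fixed and known, and the infimum is over all estimators. We prove that every design satisfies

$$\mathcal R_n(\nu)\ge c\min(\nu,\ \nu^2n^{-5/2}),\qquad\forall\nu\ge C_0n.\tag{2}$$

Whether (2) is attained depends on the shape of the curve. Suppose the spacings are at least of order $1/n$.

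- On an algebraic curve, (2) is attained by an estimator that uses neither $\sigma$, $\rho$ nor an upper bound for $\nu$. For $\nu=O(n)$ its error is $O_P(n^{-1/2})$.
- On every other real analytic curve, $\mathcal R_n(\nu)$ is of larger order than (2) whenever $n\le\nu=o(n^{5/2})$. Thus the segment and the circular arc in the experiments of [19] are optimal, and the helix is not.
- Arbitrarily close to any smooth curve there is a smooth curve, with a deterministic design, on which $n^{-5/2}$ becomes $n^{-1/2-2/d}$ up to an arbitrarily slowly growing factor. This is the worst case.

For example, take $d=2$ and $\nu=n$. Then $\mathcal R_n(n)=O(n^{-1/2})$ on a segment, whereas $\mathcal R_n(n)\ge cn^{1/2}/\log(n)$ on some arbitrarily small smooth perturbation of it.

Loh [10] and Loh, Sun and Wen [12] estimate $\nu$ from irregular sites by quadratic variations. Korte-Stapff, Karvonen and Moulines [8] prove consistency of maximum likelihood on closed manifolds. Simas and Wallin [17] obtain local asymptotic normality and the rate $n^{-1/2}$ on regular grids. In each of these works the true $\nu$ is fixed. At the other end, [11, 15, 16] estimate parameters of the Gaussian covariance, so that $\nu=\infty$ is given. We know of no earlier risk bound that covers the passage between the two models, or whose order depends on the shape of a smooth transect.

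Several ideas in the proofs have precedents. Erdélyi, Musco and Musco [6] use Turán's lemma to show that a sum of $n$ exponentials, weighted by a Gaussian density, concentrates on an interval of length $O(\sqrt n)$. Lemma 1(i) adapts this to Matérn spectral densities, and Lemma 2 is an argument of Ingham type [7]. The link between smooth kernel matrices and polynomial interpolation is familiar from the flat limit [1]. Log-determinants of Gaussian kernel matrices are a main tool in [15]. Theorem 3 is in the spirit of characterizations of algebraic sets by polynomial inequalities, such as [3].

The lower bounds carry over to any model containing (1), including that of [19]. The upper bounds are proved for (1) only. They use exact data and very ill-conditioned matrices, and their purpose is to show that the lower bounds are sharp.

Section 2 sets up the notation. Section 3 gives the lower bound, Section 4 treats algebraic curves and Section 5 treats other curves. The proofs are in Appendices A to D.

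## 2. Some preliminary results

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d,\nu_0,\Lambda$ and, where these appear in the hypotheses, on $\gamma,c_0,r_0$ below. We write $\imath=\sqrt{-1}$, and $\|\cdot\|_F$ is the Frobenius norm.

**Condition 1.** The curve $\gamma:[0,L]\to\mathbb R^d$ is injective, continuously differentiable and parametrized by arc length. The sites are $x_i=\gamma(t_i)$, $1\le i\le n$, where $t_{i+1}-t_i\ge c_0/n$ for a constant $c_0>0$. □

Under Condition 1, the sites lie in a ball $\{\|x\|\le r_0\}$ with $r_0\ge1$, and $\|x_i-x_j\|\ge c|i-j|/n$.

**Condition 2.** The curve is algebraic, that is, the Zariski closure of $\gamma([0,L])$ in $\mathbb C^d$ has dimension one. □

Let $H(q)$ be the dimension of the space of restrictions to $\gamma$ of polynomials of degree less than $q$. For large $q$, $H$ is a polynomial whose degree is the dimension of the Zariski closure ([5], Chapter 9). Hence Condition 2 gives a constant $D$ with $H(q)\le Dq$ for all $q\geq1$. If Condition 2 fails, then $H(q)/q\to\infty$.

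The *size* of a polynomial is the sum of the absolute values of its coefficients. Size is submultiplicative.

**Definition 1.** The interpolation degree $q(S)$ of a finite set $S\subset\mathbb R^d$ is the least integer $q\ge1$ with the following property. For each $x\in S$, some polynomial of degree at most $q$ and size at most $q^q$ equals $1$ at $x$ and $0$ on $S\setminus\{x\}$.

For finite $\nu$ we have $K(x,y)=e^a\int e^{\imath\omega'(x-y)}w(\omega)\,d\omega$, where

$$w=(1+u)^{-m},\quad u=\frac{b\|\omega\|^2}{m},\quad m=\nu+\frac d2,\quad b=\frac{\rho^2m}{4\nu},\quad e^a=\frac{\sigma^2\rho^d\,\Gamma(m)}{\Gamma(\nu)(4\pi\nu)^{d/2}}.$$

The parameter $\theta=(a,b,m)$ lies in a set $\Theta=[a_0,a_1]\times[b_0,b_1]\times[m_0,\infty]$, with $b_0>0$ and $m_0=\nu_0+d/2$. We work on all of $\Theta$. Calculations are done for finite $m$, and $m=\infty$ is reached by continuity. Put $v=u/(1+u)$ and $\phi=\log(1+u)-v$. Then

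$$e^{-b_1\|\omega\|^2}\le w\le1,\qquad mv\le b_1\|\omega\|^2,\qquad v^2/2\le\phi\le u^2/2.\tag{3}$$

The trigamma function is $1/x+O(x^{-2})$. So when $\sigma,\rho$ are held fixed,

$$|da/d\nu|+|d\log b/d\nu|\le C\nu^{-2}.\tag{4}$$

For a set $S$ of $k$ sites, let $\Sigma_S$ be the covariance matrix of the observations and $F_S=k^{-1}\log\det\Sigma_S$. Let $V_S$ be the complex span of the functions $e^{\imath\omega'x}$, $x\in S$, with norm $\|f\|_w^2=\int|f|^2w$. For an orthonormal basis $f_1,\dots,f_k$ of $V_S$, define the probability measure

$$\mu_S(d\omega)=\frac1k\sum_{j=1}^k|f_j(\omega)|^2w(\omega)\,d\omega.$$

It does not depend on the basis. Write $A_S=\int mv\,d\mu_S$ and $B_S=\int\phi\,d\mu_S$.

**Proposition 1.** *Let a dot denote differentiation along a smooth path in $\Theta$, and let $s(\omega)$ be the derivative of $a+\log w(\omega)$ along the path. Then*

$$\dot F_S=\int s\,d\mu_S,\qquad\|\Sigma_S^{-1/2}\dot\Sigma_S\Sigma_S^{-1/2}\|_F^2\le k\int s^2d\mu_S.$$

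*In particular,*

$$\frac{\partial F_S}{\partial a}=1,\qquad\frac{\partial F_S}{\partial\log b}=-A_S,\qquad\frac{\partial F_S}{\partial m}=-B_S.\tag{5}$$

The information about $\nu$ is therefore governed by the frequencies at which $\mu_S$ puts its mass.

## 3. Arbitrary design

**Theorem 1.** *Either let $S_n$ be any set of $n$ sites in $\mathbb R^d$ and $p=n$, or let $S_n\subset\{\|x\|\le r_0\}$ and $p=q(S_n)$. Fix $\sigma,\rho$. There is a constant $C_0$ such that the following statements hold.*

*(a) For $\nu,\nu'\in[C_0p,\infty]$, the two error probabilities of any test of $\nu$ against $\nu'$ sum to at least*

$$\tfrac12\exp\{-Cnp^4(1/\nu-1/\nu')^2\}.$$

*(b) For finite $\nu\ge C_0p$,*

$$\mathcal R_n(\nu)\ge c\min(\nu,\ \nu^2n^{-1/2}p^{-2}).$$

The choice $p=n$ gives (2). It places no restriction on the sites, so clustering them or spreading them over a large domain cannot beat (2).

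## 4. Design on an algebraic curve

### 4.1. Log-determinants

Assume Condition 1. After discarding fewer than half of the observations, we may take $n$ to be a power of $2$. For $k=1,2,4,\dots,n$, a subscript $k$ on $\Sigma,F,V,\mu,A,B$ refers to the sites $\{x_{in/k}:1\le i\le k\}$. Let $Y_k$ be the vector of observations at these sites. Define

$$\Delta(\theta,\theta')=\max_k\,k|F_k(\theta)-F_k(\theta')|.$$

Let $\mathcal G\subset\Theta$ be a grid of mesh $n^{-4}$ in the coordinates $(a,\log b,1/m)$, with at most $Cn^{12}$ points, all having finite $m$. Put

$$\mathcal L_k(\theta)=\log\det\Sigma_k(\theta)+Y_k'\Sigma_k(\theta)^{-1}Y_k,\qquad\hat F_k=k^{-1}\min_{\mathcal G}\mathcal L_k-1.$$

This is the familiar device of estimating an entropy by a minimal code length. Let $\hat\theta=(\hat a,\hat b,\hat m)$ minimize $\max_kk|\hat F_k-F_k(\theta)|$ over $\theta\in\mathcal G$.

**Proposition 2.** *Under Condition 1, $\sup_{\theta\in\Theta}\mathbb E_\theta\Delta(\hat\theta,\theta)\le C\sqrt n$ for all large $n$.*

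**Proposition 3.** *Under Conditions 1 and 2, for all large $n$ and all $\theta,\theta'\in\Theta$ with $m\le m'$,*

$$\int_m^{m'}\min(1,n^2/s^2)\,ds\le C\,\frac{1+\Delta(\theta,\theta')}{n}.$$

### 4.2. Estimating the smoothness parameter $\nu$

Define $\hat\nu_n=\hat m-d/2$ and $\psi_n(\nu)=(1/\nu+1/n)^{-1}$, with $\psi_n(\infty)=n$.

**Theorem 2.** *Under Conditions 1 and 2,*

$$\sup_{\sigma,\rho\in[1/\Lambda,\Lambda]}\ \sup_{\nu_0\le\nu\le\infty}\mathbb E|\psi_n(\hat\nu_n)-\psi_n(\nu)|\le Cn^{-1/2}.$$

*In particular, if $\nu=\nu_n=o(n^{5/2})$, then $\hat\nu_n-\nu_n=O_P\{n^{-1/2}(1+\nu_n/n)^2\}$.*

On an algebraic curve, Theorem 2 covers all three designs of [19]. The deterministic design satisfies Condition 1, and so does every second site of the stratified design. For i.i.d. sites with density bounded below, divide $[0,L]$ into $n$ equal cells and keep one site from each occupied even cell. By the bounded differences inequality, at least $cn$ sites remain except with probability $e^{-cn}$. The exceptional event is negligible because the loss is at most $n$.

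**Corollary 1.** *Assume Conditions 1 and 2, and let $\nu_0\le\nu_n<\infty$.*

*(a) $\mathcal R_n(\nu)\asymp\min(\nu,\nu^2n^{-5/2})$ uniformly over finite $\nu\ge C_0n$.*

*(b) $\mathcal R_n(\nu_n)=O(n^{-1/2})$ if and only if $\nu_n=O(n)$.*

*(c) $\mathcal R_n(\nu_n)\to0$ if and only if $\nu_n=o(n^{5/4})$.*

*(d) There are tests of $\nu\le\nu_n$ against $\nu=\infty$ whose error probabilities tend to zero uniformly if and only if $\nu_n=o(n^{5/2})$. This holds whether or not $\sigma,\rho$ are known.*

We do not claim that the bound $n^{-1/2}$ is sharp at every $\nu<C_0n$.

## 5. Design on a nonalgebraic curve

**Theorem 3.** *Assume Condition 1, and let $\gamma$ be real analytic on $[0,L]$ but not algebraic. Then $q(S_n)=o(n)$. Consequently,*

$$\frac{\mathcal R_n(\nu_n)}{\nu_n^2n^{-5/2}}\to\infty\qquad\text{whenever }n\le\nu_n=o(n^{5/2}).$$

Hence, under Condition 1, a real analytic curve is algebraic if and only if $\mathcal R_n(n)=O(n^{-1/2})$. For smooth curves the loss can be a power of $n$.

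**Theorem 4.** *Let $d\ge2$ and let $\lambda_n\to\infty$ arbitrarily slowly.*

*(a) Let $\xi_0:[0,1]\to\mathbb R^d$ be a $C^\infty$ embedding. Every $C^\infty$ neighborhood of $\xi_0$ contains an embedding $\xi$ such that, for all large $n$, the sites $x_i=\xi\{(i-1)/(n-1)\}$ satisfy*

$$\mathcal R_n(\nu)\ge c\min(\nu,\ \lambda_n^{-2}\nu^2n^{-1/2-2/d}),\qquad\forall\nu\ge C_0\lambda_nn^{1/d}.$$

*(b) For i.i.d. uniform sites in $[0,1]^d$, almost surely for all large $n$, the same bound holds conditionally on the sites with $\lambda_n$ replaced by a constant.*

After reparametrization by arc length, the sites in (a) form a deterministic design in the sense of [19] and satisfy Condition 1. Part (b) shows that, for very smooth fields, a straight transect is better than uniform spatial sampling by a power of $n$. The last theorem shows that the exponent in (a) cannot be made worse.

**Theorem 5.** *Under Condition 1, $\mathcal R_n(\nu)\le C\min(\nu,\nu^2n^{-1/2-2/d})$ for all finite $\nu\ge\max(\nu_0,n^{1/d})$.*

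## Appendix A: Lemmas 1 to 4

We use two classical inequalities. In both, $E\subset I$ is a set of positive Lebesgue measure $|E|$. If $I$ is an interval and $g(r)=\sum_{j=1}^Nc_je^{\imath\beta_jr}$ with real $\beta_j$, the Turán–Nazarov inequality [13] states that, with an absolute constant $C$,

$$\sup_I|g|\le(C|I|/|E|)^{N-1}\sup_E|g|.$$

If $I\subset\mathbb R^d$ is a convex body and $P$ is a polynomial of degree at most $N$, the Remez inequality of [4] states that

$$\sup_I|P|\le(4d|I|/|E|)^N\sup_E|P|.\tag{6}$$

Let $g$ be such an exponential sum, or a univariate polynomial of degree less than $N$. Take $I=[0,r]$, and let $E$ be the part of $[\sqrt N,2\sqrt N]$ where $|g|^2$ is at most twice its mean over that interval. This gives

$$|g(r)|^2\le(Cr^2/N)^N\int_{\sqrt N}^{2\sqrt N}|g|^2,\qquad\forall r\ge2\sqrt N.\tag{7}$$

**Lemma 1.** *Let $p\ge1$ be an integer. Suppose that either (i) $S$ has at most $p$ sites, or (ii) $S\subset\{\|x\|\le r_0\}$ and $q(S)\le p$. There is a constant $C_0\ge\max(1,\nu_0)$ such that, for $m\ge C_0p$ and $f\in V_S$,*

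$$\int\|\omega\|^{2j}|f|^2w\le Cp^j\|f\|_w^2,\qquad j=1,2,4.$$

*Proof.* Let $\|f\|_w=1$, and let $M(r)$ be the integral of $|f(r\mathbf e)|^2$ over unit vectors $\mathbf e$. We first show that, with $N=10p$,

$$M(r)\le(Cr^2/N)^N,\qquad\forall r\ge2\sqrt N.\tag{8}$$

By (3), $\int_{\sqrt N}^{2\sqrt N}M\le e^{4b_1N}$. In case (i), (8) follows by applying (7) on each ray.

In case (ii) we may assume that $p$ exceeds a large constant. Write $f=\sum_jc_je^{\imath\omega'x_j}$, and let $P_j$ be the polynomials of Definition 1. Then $P_j(-\imath\nabla)f=c_je^{\imath\omega'x_j}$. Integrating by parts against $G=e^{-b_1\|\omega\|^2}$ gives

$$c_j(\pi/b_1)^{d/2}e^{-\|x_j\|^2/(4b_1)}=\int f\,P_j(\imath\nabla)G.$$

The norms of the Hermite polynomials give $\int|\partial^\alpha G|^2/G=(\pi/b_1)^{d/2}(2b_1)^{|\alpha|}\alpha!$. Since $\int|f|^2G\le1$, the Cauchy–Schwarz inequality yields $|c_j|\le C^pp^{3p/2}$. The $P_j$ are linearly independent, so there are at most $(p+1)^d$ sites. Hence $\sum|c_j|\le p^{2p}$.

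For $r\ge p^{3/4}$ this proves (8), because $(r^2/p)^N\ge p^{5p}$. For $0\le r\le p^{3/4}$, the function $f(r\mathbf e)$ differs from its Taylor polynomial of degree $N-1$ by at most

$$p^{2p}(r_0p^{3/4})^N/N!\le C^pp^{-p/2}\le1.$$

Applying (7) to that polynomial and integrating over $\mathbf e$ completes the proof of (8).

Now put $\kappa=d+7$ and $y=r^2/N$, and let $m\ge\kappa N$. Since $(1+z/m)^{-m}$ decreases in $m$, we have $w\le(1+b_0y/\kappa)^{-\kappa N}$ at radius $r$. By (8), there is a constant $y_0\ge4$ such that $M(r)w\le y^{-(d+5)N}$ for $y\ge y_0$. Therefore

$$\int\|\omega\|^8|f|^2w\le(y_0N)^4+N^{4+d/2}\int_{y_0}^\infty y^{3+d/2-(d+5)N}dy\le(y_0N)^4+N^{4+d/2}4^{-N}.$$

This proves the case $j=4$. Jensen's inequality gives the others. □

**Lemma 2.** *Assume Condition 1 and use the notation of Section 4.1. If $m\le k^2$ and $f\in V_k$, then*

$$\int\log(1+u)|f|^2w\le\{\log(k^2/m)+C\}\|f\|_w^2.$$

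*Proof.* Denote the $k$ sites by $z_i$, so that $\|z_i-z_j\|\ge c|i-j|/k$. Normalize the coefficients of $f$ by $\sum|c_j|^2=1$. We have

$$\int|f|^2e^{-\|\omega\|^2/r^2}=\pi^{d/2}r^d\sum_{i,j}c_i\bar c_je^{-r^2\|z_i-z_j\|^2/4}.$$

If $r_1$ is a large enough multiple of $k$, diagonal dominance puts the last sum in $[1/2,3/2]$ for all $r\ge r_1$. Hence

$$\int_{\|\omega\|\le r}|f|^2\le Cr^d,\qquad\forall r\ge r_1.\tag{9}$$

Let $r_2$ be a large enough multiple of $r_1$. Summing (9) over dyadic shells shows that $\{\|\omega\|>r_2\}$ contributes at most $\pi^{d/2}r_1^d/4$ to $\int|f|^2e^{-\|\omega\|^2/r_1^2}$. So $\int_{\|\omega\|\le r_2}|f|^2\ge cr_2^d$. Viewing $w$ as a function of the radius, we obtain $\|f\|_w^2\ge cr_2^dw(r_2)$.

We may assume $b_0r_2^2\ge k^2$. Then $u\ge1$ at radius $r_2$, and

$$w(2^lr_2)/w(r_2)\le\{2/(1+4^l)\}^{m_0},\qquad l\ge0.$$

By (9), the shell $2^lr_2<\|\omega\|\le2^{l+1}r_2$ carries at most a fraction $C2^{-2l\nu_0}$ of $\|f\|_w^2$. On and inside this shell, $\log(1+u)\le\log(k^2/m)+C(l+1)$. Summing over $l$ proves the lemma. □

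**Lemma 3.** *Let $S$ be a set of $k$ sites on an algebraic curve $\gamma$ in $\{\|x\|\le r_0\}$, where $r_0\ge1$.*

*(a) There is a constant $k_0$ such that $\mu_S(\|\omega\|^2\ge ck)\ge1/4$ for $k\ge k_0$.*

*(b) $\mu_S(\|\omega\|\le r)\le C(r+m)/k$ for all $r>0$.*

*Proof.* Let $V^{(q)}$ consist of those $f\in V_S$ whose derivatives of order less than $q$ vanish at $0$. This means that $\sum c_jP(x_j)=0$ whenever $\deg P<q$. So $V^{(q)}$ has codimension at most $Dq$. For a unit vector $\mathbf e$, write $g(z)=f(z\mathbf e)$. This is a combination of at most $k$ exponentials $e^{\imath\beta_jz}$ with distinct $\beta_j\in[-r_0,r_0]$.

(a) Put $R=\sqrt k$ and $\zeta_j=e^{\imath\beta_j/R}$. For large $k$, the $\zeta_j$ are distinct and within $1/4$ of $1$. Fix $s\in[R,2R]$ and a complex $z$ with $|z|\le R$. Let $\sum_{l<k}\pi_l\zeta^l$ be the Newton interpolant of $\zeta^{R(z-s)}$ at the $\zeta_j$. Then

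$$g(z)=\sum_{l<k}\pi_l\,g(s+l/R).$$

On the circle $|\zeta-1|=1/2$ we have $|\log\zeta|\le\log2$, so $|\zeta^{R(z-s)}|\le8^k$. By Cauchy's formula, a divided difference on $l$ nodes is at most $8^k4^l/2$ in modulus. The corresponding Newton polynomial has size at most $2^{l-1}$. Hence $\sum|\pi_l|\le64^k$. Squaring and averaging over $s$ gives

$$\sup_{|z|\le R}|g(z)|^2\le C^k\int_R^{3R}|g|^2.$$

Take $q=\lfloor k/(2D)\rfloor$ and $f\in V^{(q)}$. By the Schwarz lemma, the bound improves by the factor $\varepsilon^{2q}$ on $|z|\le\varepsilon R$. Since $w\ge e^{-9b_1k}$ up to radius $3R$, integration in polar coordinates gives

$$\int_{\|\omega\|\le\varepsilon R}|f|^2w\le\varepsilon^{2q}C^k\|f\|_w^2\le\tfrac12\|f\|_w^2$$

for a small constant $\varepsilon$ and large $k$. As $\dim V^{(q)}\ge k/2$, (a) follows.

(b) Let $l=\lceil m\rceil$, $q_0=\lceil\max(2l,4er_0r)\rceil$, $q\ge q_0$ and $f\in V^{(q)}$. The function $h(z)=g(z)/z^l$ is entire of exponential type at most $r_0$ and belongs to $L^2(\mathbb R)$. It vanishes at $0$ to order at least $j=q-l\ge q/2$. The Paley–Wiener theorem gives $\sup_{\mathbb R}|h^{(j)}|\le Cr_0^j\|h\|_2$. So for real $|s|\le r$,

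$$|h(s)|\le C\|h\|_2(r_0r)^j/j!\le C2^{-j}\|h\|_2.$$

Thus $[-r,r]$ carries at most a fraction $Cq2^{-q}$ of $\int|h|^2$. The weight $|s|^{2l+d-1}w(|s|)$ is nondecreasing in $|s|$, so inserting it cannot increase this fraction. Integrating over $\mathbf e$, we get

$$\int_{\|\omega\|\le r}|f|^2w\le Cq2^{-q}\|f\|_w^2.$$

Choose an orthonormal basis adapted to the chain $V_S\supset V^{(q_0)}\supset V^{(q_0+1)}\supset\cdots$, which ends at $\{0\}$. Then

$$k\,\mu_S(\|\omega\|\le r)\le Dq_0+C\sum_{q\ge q_0}D(q+1)q2^{-q}\le C(r+m).\qquad\square$$

**Lemma 4.** *For all large $n$ and every set $S$ of $n$ sites in $\{\|x\|\le r_0\}$, we have $A_S\ge c\min(m,n^{1/d})$.*

*Proof.* The space $V_S$ is invariant under $\partial/\partial\omega_l$. Let $T_l$ be the matrix of this operator in an orthonormal basis $(f_j)$. Its eigenvalues are $\imath x_{j,l}$, where $x_{j,l}$ is the $l$th coordinate of $x_j$. Hence

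$$\|T_l+T_l^*\|_F^2=2\|T_l\|_F^2-2\sum_jx_{j,l}^2.$$

Integration by parts shows that $T_l+T_l^*$ is the compression to $V_S$ of multiplication by $-\partial_l\log w$. Also $\|\nabla\log w\|^2\le4bmv$. Bessel's inequality now gives $\sum_l\|T_l\|_F^2\le Cn(1+A_S)$.

The functions $g_j=f_j\sqrt w$ are orthonormal in $L^2(\mathbb R^d)$. Write $\varrho=\sum|g_j|^2$, which is the density of $n\mu_S$. The Lieb–Thirring inequality [9] for orthonormal functions is the first inequality in

$$\int\varrho^{1+2/d}\le C\sum_j\int\|\nabla g_j\|^2\le Cn(1+A_S).$$

If $A_S>m/4$ there is nothing to prove. Otherwise, the set $\{mv\le2A_S\}$ has $\mu_S$-measure at least $1/2$. On it $v\le1/2$, so $u\le2v$ and $\|\omega\|^2\le4A_S/b_0$. Hölder's inequality on this ball gives

$$(n/2)^{1+2/d}\le CA_S\,n(1+A_S).$$

So $A_S\ge cn^{1/d}$ for large $n$. □

## Appendix B: Proofs of Proposition 1 and Theorem 1

### Proof of Proposition 1

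The matrix $e^{-a}\Sigma_S$ is the Gram matrix in $L^2(w)$ of the exponentials that span $V_S$. Applying its inverse square root to them produces an orthonormal basis $(f_j)$. The entries of $\Sigma_S^{-1/2}\dot\Sigma_S\Sigma_S^{-1/2}$ are then $\int sf_i\bar f_jw$. Taking the trace gives the first assertion, and Bessel's inequality gives the second. For (5), note that $\partial\log w/\partial\log b=-mv$ and $\partial\log w/\partial m=-\phi$. □

### Proof of Theorem 1

(a) Vary $\nu$ with $\sigma,\rho$ fixed. By (3) and (4), $|s|\le C\nu^{-2}(1+\|\omega\|^4)$. For $\nu\ge C_0p$, Proposition 1 and Lemma 1 give

$$\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_F\le Cn^{1/2}p^2\nu^{-2}.$$

Let $e^{\beta_1},\dots,e^{\beta_n}$ be the eigenvalues of $\Sigma(\nu)^{-1}\Sigma(\nu')$. The integral of the left side along any path of positive definite matrices from $\Sigma(\nu)$ to $\Sigma(\nu')$ is at least $(\sum\beta_j^2)^{1/2}$ ([2], Theorem 6.1.6). Hence

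$$\sum\beta_j^2\le Cnp^4(1/\nu-1/\nu')^2.$$

The Hellinger affinity of the two laws is

$$\prod_j\cosh(\beta_j/2)^{-1/2}\ge\exp\Big(-\frac1{16}\sum_j\beta_j^2\Big).$$

The error probabilities of a test sum to at least half the squared affinity. This proves (a).

(b) Let $\delta=\min(\nu,\nu^2n^{-1/2}p^{-2})$ and $\nu'=\nu+\delta$. The bound in (a) is then at least a positive constant. So any estimator errs by at least $\delta/2$, with probability at least $c$, under one of $\nu,\nu'$. □

## Appendix C: Proofs of Propositions 2 and 3, Theorem 2 and Corollary 1

### Proof of Proposition 2

For nonzero $f\in V_n$, the partial derivatives of $\log(e^a\|f\|_w^2)$ with respect to $(a,\log b,1/m)$ are

$$1,\qquad-\frac{\int mv|f|^2w}{\|f\|_w^2},\qquad\frac{m^2\int\phi|f|^2w}{\|f\|_w^2}.$$

All are at most $Cn^2\log n$ in modulus. For $m\ge C_0n$ this follows from (3) and Lemma 1. For $m\le C_0n$ it follows from $v\le1$ and Lemma 2. So for large $n$, a grid point $\theta^*$ nearest to the true $\theta$ satisfies

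$$e^{-1/n}\Sigma_k(\theta)\preceq\Sigma_k(\theta^*)\preceq e^{1/n}\Sigma_k(\theta)\qquad\text{for every }k.$$

In particular $\Delta(\theta,\theta^*)\le1$.

We have $\mathcal L_k(\theta)=kF_k(\theta)+Z_k$, where $Z_k\sim\chi_k^2$. On one side,

$$\min_{\mathcal G}\mathcal L_k\le\mathcal L_k(\theta^*)\le\mathcal L_k(\theta)+1+2Z_k/n.$$

On the other side, each likelihood ratio $\exp[\{\mathcal L_k(\theta)-\mathcal L_k(\theta')\}/2]$ has mean one. So Jensen's inequality gives

$$\mathbb E\{\mathcal L_k(\theta)-\min_{\mathcal G}\mathcal L_k\}_+\le2\log(1+\#\mathcal G).$$

Hence $\mathbb E\,k|\hat F_k-F_k(\theta)|\le\sqrt{2k}+C\log n$. Summing over $k=1,2,4,\dots,n$ shows that $W=\max_kk|\hat F_k-F_k(\theta)|$ has mean at most $C\sqrt n$. Comparing $\hat\theta$ with $\theta^*$ gives $\Delta(\hat\theta,\theta)\le2W+1$. □

### Proof of Proposition 3

*Step 1: bounds on $A_k$ and $B_k$.* Lemma 1, (3) and the bound $A_k\le m$ give

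$$A_k\le Ck\ \text{ for all }m,\qquad B_k\le Ck^2/m^2\ \text{ for }m\ge C_0k.\tag{10}$$

Lemma 3(a) and the inequality $B_k\ge A_k^2/(2m^2)$, which follows from (3), give

$$A_k\ge c\min(k,m),\qquad B_k\ge c\min(1,k^2/m^2),\qquad\forall k\ge k_0.\tag{11}$$

By Lemma 3(b),

$$0\le m-A_k=m\int\frac{d\mu_k}{1+u}\le m\int_0^1\mu_k\Big(\|\omega\|^2\le\frac m{b_0y}\Big)dy\le\frac{Cm^2}k.\tag{12}$$

Let $m\le n$. Lemma 3(b) gives $\mu_n(\|\omega\|<m)\le C_1m/n$ for a constant $C_1\ge1$. It also gives

$$\int_{\|\omega\|\ge m}\log_+\frac n{\|\omega\|}\,d\mu_n\le\int_m^n\mu_n(\|\omega\|\le r)\frac{dr}r\le C.$$

We have $\phi\ge0$ and $\phi\ge\log(n^2/m)-2\log_+(n/\|\omega\|)-C$. Using the second bound on $\{\|\omega\|\ge m\}$ and the first elsewhere,

$$B_n\ge(1-C_1m/n)\log(n^2/m)-C,\qquad m\le n.\tag{13}$$

Next let $m\le k^2$. Choose an orthonormal basis of $V_k$ whose first $\min(k,\lfloor m/C_0\rfloor)$ members span the space of that many sites. Each of these members has $\int\phi|f|^2w\le C$, by Lemma 1. Apply Lemma 2 to the other members. Since $k^{-1}\log(k^2/m)\le C$, we obtain

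$$B_k\le\{1-m/(C_0k)\}_+\log(k^2/m)+C,\qquad m\le k^2.\tag{14}$$

*Step 2: separating $m$ from $a$.* We claim that for a small enough power $\varepsilon$ of $1/2$ and all large $n$,

$$B_n-B_{\varepsilon n}\ge c\min(1,n^2/m^2)\qquad\text{on }\Theta.\tag{15}$$

Take $\varepsilon\le1/(2C_0C_1)$. If $m\ge n/(2C_1)$, then (10) gives $B_{\varepsilon n}\le C\varepsilon^2\min(1,n^2/m^2)$, and (15) follows from (11).

If $m<n/(2C_1)$, then $m\le(\varepsilon n)^2$ for large $n$. The factor $1-C_1m/n$ in (13) is at least $1/2$. It is also at least the corresponding factor in (14) with $k=\varepsilon n$. Hence $B_n-B_{\varepsilon n}\ge\log(1/\varepsilon)-C$, with $C$ independent of $\varepsilon$. This proves (15). We now fix $\varepsilon$.

*Step 3: eliminating $b$.* We may assume $m<\infty$. Let $J$ be the integral in the proposition, $\Delta=\Delta(\theta,\theta')$, $\delta=\log(b'/b)$ and $\tau=\min(m,n)$. Changing first $b$ and then $m$, we obtain from (5) that

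$$F_k(\theta')-F_k(\theta)=a'-a-\delta\bar A_k-\int_m^{m'}B_k(b',s)\,ds,\tag{16}$$

where $\bar A_k=\int_0^1A_k(be^{y\delta},m)\,dy$. We have $|\bar A_n-\bar A_{\varepsilon n}|\le C\tau^2/n$, by (12) if $m\le n$ and by (10) otherwise. Subtracting (16) at $k=\varepsilon n$ from (16) at $k=n$ and using (15) gives

$$J\le C\Delta/n+C|\delta|\tau^2/n.\tag{17}$$

By (10) and (11), there is a power $\varepsilon_1$ of $1/2$ such that $A_j-A_{\varepsilon_1j}\ge cj$ for all powers $j$ of $2$ with $k_0/\varepsilon_1\le j\le\tau$. Let $\eta\le1/C_0$ be a small constant, to be chosen.

If $\eta\tau<2k_0/\varepsilon_1$, then $\tau$ is bounded. Since $|\delta|\le C$, the proposition follows from (17).

Otherwise let $j$ be the power of $2$ in $(\eta\tau/2,\eta\tau]$. Subtract (16) at $k=\varepsilon_1j$ from (16) at $k=j$. As $m\ge C_0j$, (10) yields

$$j|\delta|\le C\Delta/j+Cj^2\int_m^{m'}s^{-2}ds.$$

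For $s\ge m$ we have $\tau^3/(ns^2)\le\min(1,n^2/s^2)$. Therefore

$$|\delta|\tau^2/n\le C\Delta/(\eta^2n)+C\eta J,$$

with $C$ independent of $\eta$. Insert this in (17). Since $J$ is finite, the term $C\eta J$ is absorbed when $\eta$ is small. □

### Proofs of Theorem 2 and Corollary 1

For $n\ge d/2$ we have $\psi_n'(\nu)=(1+\nu/n)^{-2}\le\min(1,n^2/m^2)$. Replacing $n$ by a comparable number changes $\psi_n'$ by a bounded factor. So Propositions 2 and 3 give the risk bound for large $n$. For bounded $n$ it is trivial, since $0\le\psi_n\le n$.

For the second assertion, let $e_n=|\psi_n(\hat\nu_n)-\psi_n(\nu_n)|=O_P(n^{-1/2})$. Then

$$|\hat\nu_n-\nu_n|=e_n\Big(1+\frac{\nu_n}n\Big)\Big(1+\frac{\hat\nu_n}n\Big)\le e_n\Big(1+\frac{\nu_n}n\Big)^2+\frac{e_n}n\Big(1+\frac{\nu_n}n\Big)|\hat\nu_n-\nu_n|.$$

The last coefficient is $o_P(1)$ when $\nu_n=o(n^{5/2})$. This proves Theorem 2.

Projecting $\hat\nu_n$ onto $[\nu,2\nu]$ gives $\mathcal R_n(\nu)\le C\min\{\nu,n^{-1/2}(1+\nu/n)^2\}$. Together with Theorem 1(b), this proves (a) to (c) of the corollary.

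For (d), note that $\psi_n(\infty)-\psi_n(\nu_n)=n^2/(n+\nu_n)$. If $\nu_n=o(n^{5/2})$, this gap is of larger order than $n^{-1/2}$, and we compare $\psi_n(\hat\nu_n)$ with its midpoint. If $\nu_n/n^{5/2}$ is bounded away from zero along a subsequence, Theorem 1(a) bounds the sum of the errors away from zero along it. □

## Appendix D: Proofs of Theorems 3 to 5

### Proof of Theorem 3

Fix $\varepsilon>0$. Since $H(q)/q\to\infty$, we can choose $q_0$ such that $N=H(q_0)-1$ satisfies $q_0\le\varepsilon N$. Let $P_0=1,P_1,\dots,P_N$ be monomials of degree less than $q_0$ such that the functions $y_l=P_l\circ\gamma$ are linearly independent.

For $\mathbf s=(s_1,\dots,s_N)\in[0,L]^N$, let $Q(x;\mathbf s)$ be the determinant with first row $(P_l(x))_{0\le l\le N}$ and remaining rows the divided differences $(y_l[s_1,\dots,s_j])_{0\le l\le N}$, $1\le j\le N$. This is a polynomial in $x$ of degree less than $q_0$, and its coefficients are continuous in $\mathbf s$. By Newton's formula it vanishes at $\gamma(s_1),\dots,\gamma(s_N)$.

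Put $\Phi(t,s)=Q(\gamma(t);s,\dots,s)$. Subtracting $y_l(t)$ times column $0$ from column $l$ shows that $\Phi(t,\cdot)$ is a nonzero constant multiple of the Wronskian of the functions $y_l-y_l(t)$, $1\le l\le N$. These are analytic and linearly independent. So for every $t$, $\Phi(t,\cdot)$ has finitely many zeros in $[0,L]$.

Cover these zeros by a finite union of open intervals of total length at most $\varepsilon$. By continuity and compactness in $t$, there are finitely many such unions and a number $\kappa>0$ with the following property. For each $t$, one of the unions, say $U$, satisfies $|\Phi(t,s)|\ge2\kappa$ for all $s\in[0,L]\setminus U$.

Fix a site $x_i$ and take the set $U$ for $t=t_i$. Split the other $t_j$ into consecutive blocks of $N$, leaving fewer than $N$ over. Call a block $\mathbf s$ good if $s_1\notin U$ and $s_N-s_1\le n^{-1/2}$. By uniform continuity, $|Q(x_i;\mathbf s)|\ge\kappa$ for every good block when $n$ is large.

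At most $L\sqrt n$ blocks have diameter exceeding $n^{-1/2}$. The points of the other blocks that are not good lie within $n^{-1/2}$ of $U$. So for large $n$, uniformly in $i$, Condition 1 leaves at most $2\varepsilon n/c_0$ sites outside the good blocks.

Form the product of the factors $Q(x;\mathbf s)/Q(x_i;\mathbf s)$ over the good blocks and the factors

$$(x-x_j)'(x_i-x_j)/\|x_i-x_j\|^2$$

over the remaining sites $x_j\ne x_i$. The product equals $1$ at $x_i$ and $0$ at the other sites. Its degree is at most $(1+2/c_0)\varepsilon n$. Each affine factor has size at most $Cn$, so the product has size at most $C_\varepsilon^n\,n^{2\varepsilon n/c_0}$, where $C_\varepsilon$ does not depend on $n$ or $i$.

For $q=\lceil(1+3/c_0)\varepsilon n\rceil$ and large $n$, this size is at most $q^q$. As $\varepsilon$ is arbitrary, $q(S_n)=o(n)$. By Theorem 1(b), the ratio in the theorem is at least $c\min\{n^{5/2}/\nu_n,\ n^2/q(S_n)^2\}$ for large $n$, and this tends to infinity. □

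### Proof of Theorem 4

We first prove the following claim. Let $\alpha\ge1$ and $n\ge2$. Suppose $x_1,\dots,x_n$ are independent and each is uniform on a cube of side at least $n^{-\alpha}$ inside $I=[-r_0,r_0]^d$, where $r_0\ge1$. Then

$$\mathbb P\{q(S_n)>C\alpha n^{1/d}\}\le n^{-2}.\tag{18}$$

Let $N=\lceil dn^{1/d}\rceil$. The polynomials of degree at most $N$ form a space of dimension at least $n$. Condition on the sites other than $x_i$, and choose such a polynomial $P$ that vanishes at all of them and has $\sup_I|P|=1$. Expansion in products of Chebyshev polynomials shows that $P$ has size at most $C^N$.

By (6), the set $\{x\in I:|P(x)|\le\eta^N\}$ has measure at most $4d|I|\eta$. Take $\eta=n^{-\alpha d-3}/(4d|I|)$. Then, except with probability $n^{-3}$, the polynomial $P/P(x_i)$ has size at most $(Cn^{\alpha d+3})^N$. This is at most $n^{q/d}\le q^q$ when $q$ is a large enough multiple of $\alpha N$. A union bound over $i$ proves (18).

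Part (b) follows from (18), the Borel–Cantelli lemma and Theorem 1(b).

For (a), choose $\alpha_n\ge1$ with $\alpha_n\to\infty$ and $\alpha_n=o(\lambda_n)$. Let $\chi$ be a smooth function supported in $(-1/2,1/2)$ with $\chi(0)=1$. Let $U_{n,i}$ be independent and uniform on $[-1,1]^d$. Define

$$\xi(s)=\xi_0(s)+\varepsilon\sum_{n\ge2}n^{-\alpha_n}\sum_{i=1}^nU_{n,i}\,\chi\{(n-1)s-i+1\}.$$

The $l$th derivative of the perturbation is bounded by a constant multiple of $\varepsilon\sum_nn^{l-\alpha_n}$, which is finite. So for small $\varepsilon$, every realization of $\xi$ is an embedding in the given neighborhood.

Fix $n$ and condition on all $U_{n',i}$ with $n'\ne n$. The sites $\xi\{(i-1)/(n-1)\}$ are then independent and uniform on cubes of side $2\varepsilon n^{-\alpha_n}$. For large $n$, (18) applies with $\alpha=\alpha_n+1$. By the Borel–Cantelli lemma, almost every $\xi$ has $q(S_n)\le\lambda_nn^{1/d}$ for all large $n$. Fix one such $\xi$ and apply Theorem 1(b). □

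### Proof of Theorem 5

The bound $\mathcal R_n(\nu)\le\nu$ is trivial, and it settles bounded $n$. So let $n$ be a large power of $2$. Write $F(\nu')$ for $F_n$ at the known $\sigma,\rho$ and smoothness $\nu'\in[\nu,2\nu]$. Lemma 4 gives $A_n\ge cn^{1/d}$. Hence by (3), (4) and (5),

$$-\frac{dF}{d\nu'}\ge\frac{A_n^2}{2m^2}-\frac{C(1+A_n)}{\nu^2}\ge\frac{cn^{2/d}}{\nu^2}.$$

Let $\tilde\nu$ minimize $|F(\cdot)-F_n(\hat\theta)|$ over $[\nu,2\nu]$. Proposition 2 does not require Condition 2, and it gives $\mathbb E_{\nu'}|F(\tilde\nu)-F(\nu')|\le Cn^{-1/2}$. Therefore $\mathbb E_{\nu'}|\tilde\nu-\nu'|\le C\nu^2n^{-1/2-2/d}$. □
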